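# EXPONENTIAL GAINS FROM PERTURBED GRADIENT EQUATIONS IN UNCONSTRAINED POLYNOMIAL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Jibetean and Laurent approximate the infimum of a polynomial by moment relaxations that impose the gradient equations of a perturbed polynomial. We show that this can reduce the size of the required semidefinite program from exponential to polynomial. For infinitely many $n$ we construct a coercive quartic in $n$ variables, with polynomially bounded integer coefficients and minimum $1$, whose relaxation of order $5$ is exact for every positive value of the perturbation parameter. Proving any positive lower bound for this quartic requires order $\Omega(n)$ in the unperturbed gradient hierarchy, and degree $\Omega(n)$ with sums of squares of rational functions. We prove a similar separation for forms, and deduce that no cone of nonnegative quartic forms with a semidefinite lift of polynomial size contains all forms certified at order $5$. With a Euclidean perturbation, a separation also holds for the best rank $r$ approximation of every matrix of rank greater than $r$.

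## 1. INTRODUCTION

Let $p$ be a real polynomial of degree $2m$ in $n$ variables. This paper compares semidefinite methods for computing

$$p^*:=\inf_{x\in\mathbb R^n}p(x).\tag{1}$$

Write $\mathbb R[x]_d$ for the polynomials of degree at most $d$. A *positive functional of order $k$* is a linear map $L:\mathbb R[x]_{2k}\to\mathbb R$ with $L(1)=1$ and $L(h^2)\ge0$ for all $h\in\mathbb R[x]_k$. A moment relaxation of order $k$ minimizes $L(p)$ over such functionals, possibly under further constraints. Its moment matrix has size $\binom{n+k}{k}$, which is polynomial in $n$ for fixed $k$ and exponential for $k=\Omega(n)$. Our question is how much optimality conditions can lower the order.

**1.1. Some known approaches.** The approach of Lasserre [15] and Parrilo [21] certifies lower bounds by sums of squares. By Artin's solution of Hilbert's 17th problem, $\gamma\le p^*$ holds if and only if

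$$\sigma_0\,(p-\gamma)=\sigma_1\quad\text{for some sums of squares }\sigma_0\ne0\text{ and }\sigma_1.\tag{2}$$

Parrilo's hierarchy for forms uses $\sigma_0=\|x\|^{2j}$. Blekherman, Gouveia and Pfeiffer [1] found quartics for which every denominator $\sigma_0$ has degree $\Omega(n)$.

One may also restrict (1) to a ball. Suppose that the leading form of $p$ has minimum $\tilde p_S>0$ on the unit sphere. By a result of Marshall [18] (see [11, Lemma 1]), all minimizers then have norm at most

$$R_p:=\max\Big(1,\ \tilde p_S^{-1}\sum_{1\le|\alpha|<2m}|p_\alpha|\Big).$$

A second approach uses first order conditions. For a polynomial $f$, let $\mathcal L_k(f)$ be the set of positive functionals of order $k$ such that

$$L(g\,\partial f/\partial x_i)=0\quad\text{for all $i$ and all $g$ with }\deg g\le2k+1-\deg f.\tag{3}$$

The gradient relaxation of Nie, Demmel and Sturmfels [20] is

$$p^*_{grad,k}:=\inf\{L(p)\mid L\in\mathcal L_k(p)\}.$$

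If $p$ attains its infimum, this relaxation is exact for some finite $k$ (Nie [19]). It can be strengthened by the *Hessian constraint* $L(h^T\nabla^2p\,h)\ge0$ for $h\in(\mathbb R[x]_{k-1})^n$, and by the *ball constraint* $L((R^2-\|x\|^2)h^2)\ge0$ for $h\in\mathbb R[x]_{k-1}$.

Jibetean and Laurent [11], building on Hanzon and Jibetean [8], use the gradient of

$$p_\lambda:=p+\lambda\Theta,\qquad \Theta:=\sum_i x_i^{2m+2},\qquad\lambda>0.$$

Their relaxation is

$$\mu^*_{k,\lambda}(p):=\inf\{L(p)\mid L\in\mathcal L_k(p_\lambda)\}.\tag{4}$$

This is program (15) of [11], written without eliminating variables (see Lemmas 14 and 15 there). The purpose of the perturbation in [11] is to ensure that a minimum exists and that there are finitely many critical points. At order $2nm$, the bound (4) is the minimum of $p$ over the real critical points of $p_\lambda$, and it tends to $p^*$ as $\lambda\to0$. In the experiments of [11], much smaller orders were enough.

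Later work has established finite convergence for related hierarchies [9, 19] and an order bound for finite varieties without points at infinity [10]. There are also degree bounds for sums of squares in terms of the accuracy [13, 23]. These results do not say whether a gradient relaxation of fixed order can succeed where all certificates (2) of moderate degree fail. Nor do they say whether the perturbation helps when $p$ is already coercive. To our knowledge, both questions have been open.

**1.2. Our results.** We answer both questions affirmatively, with exponential gaps in matrix size.

(I) For infinitely many $n$ there is a quartic $p$ with positive definite leading form, integer coefficients of absolute value $n^{O(1)}$, and $p^*=1$, such that
$$\mu^*_{5,\lambda}(p)=1\ \text{ for all }\lambda>0,\qquad p^*_{grad,k}=0\ \text{ for }2\le k\le n/400 .$$
The second equality persists with the Hessian constraint and with any ball of radius $R\ge R_p$. Every certificate (2) with $\gamma>0$ has degree $\Omega(n)$ (Theorem 9). For a related sextic, the unperturbed gradient relaxation of order $5$ is exact, while (2) with $\gamma\ge1/2$ needs degree $\Omega(n)$ (Corollary 10).

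(II) For a form, the value $0$ in (4) proves nonnegativity. This test succeeds whenever Parrilo's does, with a moment matrix one order higher (Lemma 5). There are positive definite quartic forms that pass it at order $5$ and need denominators of degree $\Omega(n)$ (Theorem 11). No cone of nonnegative quartic forms with a semidefinite lift of polynomial size contains all forms that pass at order $5$ (Corollary 12).

(III) Let $p(A,B)=\|M-AB^T\|^2$, where $A$ and $B$ have $r$ columns and $M$ is any matrix of rank greater than $r$. If $\Theta$ is replaced by $\|x\|^2$, the relaxation of order $3$ is an upper bound for $p^*$ with error $O(\lambda)$. Without the perturbation, the value is $0$ for $2\le k\le r/2$. Every certificate (2) with $\gamma>0$ has $\deg\sigma_0\ge r-5$ (Theorem 15). In particular, the Eckart–Young inequality has no certificate (2) of degree independent of $r$.

The mechanism is the same in all three cases. If a polynomial vector field $\xi$ satisfies $\xi p=0$, then $\xi p_\lambda=\lambda\,\xi\Theta$. The perturbed relaxation therefore contains the equation $\xi\Theta=0$, however small $\lambda$ is. This equation selects special points on the orbits of $\xi$, and at those points a lower bound may have a proof of low degree.

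Several ingredients come from earlier work. That symmetry can shorten proofs is familiar in propositional logic [14], and minimizing a norm along orbits is the idea of Kempf and Ness [12]. The lower bounds in (I) and (II) use Grigoriev's functional for parity equations [7]. The closest result to the lower bound in (III) that we know is a linear degree bound for rank arguments in the polynomial calculus [4], a proof system that does not use positivity.

**1.3. Contents of the paper.** Section 2 collects facts on positive functionals, including a way of deriving lower bounds for arbitrary denominators from them. Section 3 proves (I) and (II), and Section 4 proves (III).

## 2. PRELIMINARIES

**2.1. Polynomials.** We write $f\preceq g$ if $g-f$ is a sum of squares. Given linear coordinates $u_1,u_2,\dots$, put $\rho:=\sum_iu_i^2$. Let $\|h\|_1$ be the sum of the absolute values of the coefficients of $h$ in these coordinates.

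LEMMA 1. *(i) If $h$ is a form of degree $8$, then $\pm h\preceq\|h\|_1\rho^4$.*

*(ii) If the $q_j$ are quadratic forms, the $h_j$ are forms of degree $6$, and $S>0$ satisfies $S\ge\sum_j\|h_j\|_1$, then*
$$\sum_jh_jq_j\preceq\tfrac14\rho^4+S^2\rho^2\sum_jq_j^2 .$$

*Proof.* We have $u^{2\beta}\preceq\rho^{|\beta|}$ for every $\beta$. For (i), split each monomial as $u^\beta u^{\beta'}$ with $|\beta|=|\beta'|=4$, and use $\pm2u^\beta u^{\beta'}\preceq u^{2\beta}+u^{2\beta'}$. For (ii), take $|\beta|=4$ and $|\beta'|=2$, and use $\pm u^\beta u^{\beta'}q_j\preceq\frac1{4S}u^{2\beta}+Su^{2\beta'}q_j^2$. ∎

**2.2. Positive functionals.** Let $L$ be a positive functional of order $k\ge2$. By the Cauchy–Schwarz inequality, for $h\in\mathbb R[x]_k$,

$$L(h^2)=0\ \Longrightarrow\ L(hg)=0\ \text{ for all }g\in\mathbb R[x]_k.\tag{5}$$

The following consequence is standard.

LEMMA 2. *If $u$ is a linear form and $L(u^{2j})=0$ for some $1\le j\le k$, then $L(ug)=0$ for all $g\in\mathbb R[x]_{2k-2}$.*

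*Proof.* If $j\ge2$, then (5) gives $L(u^{2j-2})=L(u^ju^{j-2})=0$. Hence $L(u^2)=0$. If $L(h^2)=0$ and $\deg h\le k-2$, then $L((x_ih)^2)=L(h\cdot x_i^2h)=0$. Thus $L((ux^\alpha)^2)=0$ for $|\alpha|\le k-2$, and one more application of (5) finishes the proof. ∎

One cannot rule out (2) simply by applying $L$ to it, because $L(\sigma_0)$ may vanish. The next lemma avoids this by translating the identity. A small perturbation serves a similar purpose in [1].

LEMMA 3. *Let $f$ have degree $d\ge2$. Suppose that, for some $\theta>0$, $L(fg)=-\theta L(g)$ for all $g\in\mathbb R[x]_{2k-d}$. If $\sigma_0f=\sigma_1$ with sums of squares $\sigma_0\ne0$ and $\sigma_1$, then $\deg\sigma_0\ge2(k-d+2)$.*

*Proof.* Otherwise $\deg\sigma_0\le2j$, where $j:=k-d+1$. For $g\in\mathbb R[x]_{d-1}$, consider the bilinear form $L(ghh')$ on $\mathbb R[x]_j$. Since $\deg(gh')\le k$, it vanishes by (5) whenever $L(h^2)=0$. It therefore descends to the quotient space on which $L(hh')$ is an inner product. Hence there is a constant $c$ with
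$$|L(gh^2)|\le c\,\|g\|_1L(h^2)\qquad(g\in\mathbb R[x]_{d-1},\ h\in\mathbb R[x]_j).$$

For $\varepsilon\in\mathbb R^n$, put $\sigma_i^\varepsilon(x):=\sigma_i(x+\varepsilon)$ and $g_\varepsilon(x):=f(x+\varepsilon)-f(x)$. Then $\deg g_\varepsilon\le d-1$, and $2j\le 2k-d$, so
$$0\le L(\sigma_1^\varepsilon)=L(f\sigma_0^\varepsilon)+L(g_\varepsilon\sigma_0^\varepsilon)\le(-\theta+c\|g_\varepsilon\|_1)\,L(\sigma_0^\varepsilon).$$
As $L(\sigma_0^\varepsilon)\ge0$, it follows that $L(\sigma_0^\varepsilon)=0$ for all small $\varepsilon$. But $\varepsilon\mapsto L(\sigma_0^\varepsilon)$ is a polynomial with the same leading form as $\sigma_0$, because $L(1)=1$. This contradicts $\sigma_0\neq0$. ∎

Call $L$ a *pseudo-zero of order $k$* of quadratic polynomials $q_1,\dots,q_s$ if $L(gq_j)=0$ for all $j$ and all $g\in\mathbb R[x]_{2k-2}$.

COROLLARY 4. *Let $p=\sum_jq_j^2$ be a quartic, and let $L$ be a pseudo-zero of order $k\ge2$ of the $q_j$. Then $L\in\mathcal L_k(p)$, $L$ satisfies the Hessian constraint, and $p^*_{grad,k}=L(p)=0$. Every certificate (2) with $\gamma>0$ has $\deg\sigma_0\ge2k-4$.*

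*Proof.* The constraints follow from
$$\nabla p=2\sum_jq_j\nabla q_j,\qquad h^T\nabla^2p\,h=2\sum_j(h^T\nabla q_j)^2+2\sum_jq_j\,h^T\nabla^2q_j\,h.$$
We have $L(p)=0$, and no positive functional gives a smaller value since $p$ is a sum of squares. For the last claim, apply Lemma 3 to $f=p-\gamma$. ∎

**2.3. Perturbed gradient equations.** A *vector field* is an operator $\xi=\sum_ig_i\,\partial/\partial x_i$ with polynomial coefficients, and its degree is $\max_i\deg g_i$. Condition (3) says that $L(\xi f)=0$ whenever $\deg\xi\le2k+1-\deg f$.

LEMMA 5. *Let $f$ be a form of degree $2m\ge2$ and let $\lambda>0$.*

*(i) If $\mu^*_{k,\lambda}(f)\ge0$ for some $k\geq m$, then $f$ is nonnegative.*

*(ii) If $\|x\|^{2j}f$ is a sum of squares, then $\mu^*_{m+j+1,\lambda}(f)=0$.*

*Proof.* (i) If $f(x)<0$, then $f_\lambda(tx)<0$ for small $t>0$. Evaluation at a minimizer of $f_\lambda$ is then feasible in (4) and has negative value.

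(ii) Evaluation at $0$ is feasible. Let $L$ be any feasible functional. Using the field $\|x\|^{2j}\sum_ix_i\,\partial/\partial x_i$, we get
$$2m\,L(\|x\|^{2j}f)+(2m+2)\lambda\,L(\|x\|^{2j}\Theta)=0.$$
Both terms are nonnegative, so $L(x_i^{2m+2j+2})=0$ for all $i$. Lemma 2 gives $L(f)=0$. ∎

**2.4. Parity equations on expanders.** By [17], there are infinitely many connected cubic bipartite graphs $G=(V,E)$ whose second largest eigenvalue is at most $2\sqrt2$. Fix one with $\nu:=|V|\ge6$. For $U\subseteq V$, let $\delta(U)$ be the cut consisting of the edges leaving $U$. The standard eigenvalue bound gives

$$|\delta(U)|\ge\tfrac{3-2\sqrt2}{2}|U|\ge\tfrac1{12}|U|\qquad\text{if }|U|\le\nu/2.\tag{6}$$

Fix a root $o\in V$. Put $\chi_o:=-1$ and $\chi_v:=1$ for $v\ne o$, and write $\chi(U):=\prod_{v\in U}\chi_v$. Take variables $s=(s_e)_{e\in E}$ and write $s^A:=\prod_{e\in A}s_e$. The following lemma is due to Grigoriev [7]. We include a proof to fix the constants.

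LEMMA 6. *Let $k\le\nu/100$. There is a linear functional $\ell$ on $\mathbb R[s]/(s_e^2-1:e\in E)$ such that $\ell(1)=1$, $\ell(h^2)\ge0$ for $\deg h\le k$, and*
$$\ell(g\,s^{\delta(v)})=\chi_v\,\ell(g)\qquad(v\in V,\ \deg g\le2k).$$

*Proof.* Put $\ell(s^A):=\chi(U)$ if $A=\delta(U)$ with $|U|<\nu/2$, and $\ell(s^A):=0$ otherwise. Such a set $U$ is unique because $G$ is connected. By (6), a cut with at most $2k$ edges equals $\delta(U)$ for some $U$ with $|U|\le24k<\nu/4$.

Let $g=s^A$ with $|A|\le2k$. If $A$ is a cut, the stated identity holds because $|U\triangle\{v\}|<\nu/2$. If $A$ is not a cut, both sides vanish.

Call two sets of at most $k$ edges equivalent if their symmetric difference is a cut. The matrix $(\ell(s^As^{A'}))$ is block diagonal with respect to the equivalence classes. Fix $A_0$ in a class. For $A,A'$ in that class, write $A\triangle A_0=\delta(U)$ and $A'\triangle A_0=\delta(U')$ with $|U|,|U'|<\nu/4$. Then $\ell(s^As^{A'})=\chi(U\triangle U')=\chi(U)\chi(U')$. So each block is positive semidefinite. ∎

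## 3. APPLICATION TO UNCONSTRAINED MINIMIZATION OF QUARTICS

**3.1. The construction.** Keep the graph $G$ of Section 2.4. Choose a spanning tree rooted at $o$, and let $N$ be the set of the $\nu/2+1$ edges outside it. At each vertex $v$, name the three incident edges $e_1,e_2,e_3$, where $e_3$ is the tree edge towards the root if $v\ne o$.

The variables are
$$x=\big(x_0,\ w,\ (a_e,b_e)_{e\in E},\ (y_e)_{e\in N}\big).$$
Their number is $n=7\nu/2+3\le4\nu$, and $\Theta$ is the sum of their sixth powers. For a positive integer $T$ to be chosen below, put
$$z_e:=a_e+\mathrm i\,b_e,\qquad t_e:=y_e-Tw.$$
Throughout this section, $\rho$ and $\|\cdot\|_1$ refer to the coordinates $u=(w,a,b,t)$. Define

$$c_e:=|z_e|^2-w^2\ \ (e\in E),\qquad c'_e:=t_e^2-wb_e\ \ (e\in N),\qquad d_v:=z_{e_1}z_{e_2}-\chi_vw\,\bar z_{e_3}\ \ (v\in V).$$

Let $\mathcal Q$ consist of the real quadratic forms $c_e$, $c_e'$, $\operatorname{Re}d_v$ and $\operatorname{Im}d_v$. Set

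$$F:=\sum_{q\in\mathcal Q}q^2,\qquad P:=TF-4w^4,\qquad p:=TF+4(x_0-w^2)^2+(1-x_0^2)^2.\tag{7}$$

Expanding gives

$$p=1+P+2(x_0-2w^2)^2+x_0^4.\tag{8}$$

For $w=1$, the equations $q=0$ describe an inconsistent parity system on the unit circle, in which the variables $z_e$ with $e\in N$ are confined to the upper half circle. The perturbation will force these variables close to $\mathrm i$. The inconsistency can then be read off along the tree.

We first describe the symmetry. Each $e\in N$ closes a cycle $C_e$ with the tree, and this cycle is even. Give its edges alternating signs $\epsilon_f$ with $\epsilon_e=1$, and put
$$R_e:=\sum_{f\in C_e}\epsilon_f\Big(a_f\frac{\partial}{\partial b_f}-b_f\frac{\partial}{\partial a_f}\Big),\qquad \eta_e:=2t_eR_e+wa_e\frac{\partial}{\partial y_e}.$$
The field $R_e$ generates the rotations $z_f\mapsto\exp(\mathrm i\epsilon_f\theta)z_f$. These preserve every $|z_f|^2$ and every product $z_{e_1}z_{e_2}z_{e_3}$. Hence $\eta_e$ annihilates every $c_f$ and every
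$$|d_v|^2=|z_{e_1}|^2|z_{e_2}|^2+w^2|z_{e_3}|^2-2\chi_vw\operatorname{Re}(z_{e_1}z_{e_2}z_{e_3}).$$
Since $C_e\cap N=\{e\}$, it also annihilates $c'_f$ for $f\ne e$. Finally, $\eta_ec'_e=-2t_ewa_e+2t_ewa_e=0$. Thus the cubic field
$$\xi:=\frac1{6T^5}\sum_{e\in N}a_e\eta_e$$
satisfies

$$\xi w=\xi P=\xi p=0.\tag{9}$$

Put $H:=\xi\Theta$. This is a form of degree $8$ in $u$, namely
$$H=\sum_{e\in N}\Big(a_e^2\,w\,(w+t_e/T)^5+\frac{a_et_e\,R_e\Theta}{3T^5}\Big).$$
Since $(1+1/T)^5-1\le31/T$ and $\|R_e\Theta\|_1\le12\nu$, we have

$$\Big\|H-w^6\sum_{e\in N}a_e^2\Big\|_1\le\frac{|N|(4\nu+31)}{T}.\tag{10}$$

**3.2. A certificate of degree eight.** Put $\beta:=2\nu+2$ and $\kappa:=2|N|\beta^4$. All constants implied by $O(1)$ are absolute.

LEMMA 7. *There are forms $h_q$ of degree $6$ in $u$, independent of $T$, such that $\sum_q\|h_q\|_1\le\nu^{O(1)}$ and*
$$\rho^4\preceq\kappa\,w^6\sum_{e\in N}a_e^2+\sum_{q\in\mathcal Q}h_q\,q .$$

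*Proof.* For forms of equal degree, write $f\equiv g$ if $f-g=\sum_qh_qq$ with forms $h_q$ that are independent of $T$ and satisfy $\sum_q\|h_q\|_1\le\nu^{O(1)}$. For complex forms, this applies to the real and imaginary parts. Write $f\lesssim g$ if $g-f\equiv\sigma$ for a sum of squares $\sigma$. Below we add $O(\nu)$ such relations and make a bounded number of multiplications by forms of norm $\nu^{O(1)}$, so the bound on the multipliers is preserved.

Put $\zeta_e:=\mathrm i$ and $\pi_e:=1$ for $e\in N$. Working from the leaves to the root, define unit complex numbers $\zeta_e$ and positive integers $\pi_e$ on the tree edges by
$$\zeta_{e_1}\zeta_{e_2}\zeta_{e_3}=1,\qquad \pi_{e_3}=\pi_{e_1}+\pi_{e_2}\qquad\text{at each }v\ne o.$$
The product of $\zeta_{e_1}\zeta_{e_2}\zeta_{e_3}$ over either side of the bipartition is $\prod_e\zeta_e$. Therefore $\zeta_{e_1}\zeta_{e_2}\zeta_{e_3}=1$ holds at the root too. Summing the relations for $\pi$ gives $\sum_{e\ni o}\pi_e=2|N|$.

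Put $\omega_e:=\bar\zeta_ez_e$ and $\Delta_e:=|\omega_e-w|^2$. At a vertex $v$, let
$$X_1:=w(\omega_{e_1}-w),\qquad X_2:=\omega_{e_1}(\omega_{e_2}-w),\qquad X_3:=w(\bar\omega_{e_3}-w).$$
Then $|X_j|^2\equiv w^2\Delta_{e_j}$. Since $d_v=\zeta_{e_1}\zeta_{e_2}(\omega_{e_1}\omega_{e_2}-\chi_vw\bar\omega_{e_3})$, we have
$$X_3\equiv X_1+X_2\ \text{ if }v\ne o,\qquad X_1+X_2+X_3\equiv-2w^2\ \text{ if }v=o.$$
By Lagrange's identity, $|\sum_jX_j|^2/\sum_j\pi_{e_j}\preceq\sum_j|X_j|^2/\pi_{e_j}$, whether $j$ runs over $\{1,2\}$ or $\{1,2,3\}$. Hence
$$\frac{w^2\Delta_{e_3}}{\pi_{e_3}}\lesssim\frac{w^2\Delta_{e_1}}{\pi_{e_1}}+\frac{w^2\Delta_{e_2}}{\pi_{e_2}}\quad(v\ne o),\qquad\frac{4w^4}{2|N|}\lesssim\sum_{e\ni o}\frac{w^2\Delta_e}{\pi_e}.$$
Add these $\nu$ relations. Each tree edge occurs once on each side, and each edge of $N$ occurs twice on the right. We obtain

$$w^4\lesssim|N|\,w^2\sum_{e\in N}\Delta_e.\tag{11}$$

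For $e\in N$ we have $\Delta_e=a_e^2+(b_e-w)^2=c_e+2w(w-b_e)$. A direct expansion gives
$$w^2(2a_e^2-\Delta_e)=t_e^2\Delta_e-\Delta_ec'_e+(w^2-wb_e)c_e .$$
So $w^2\Delta_e\lesssim2w^2a_e^2$. Inserting this in (11) and multiplying by $w^4$ yields

$$w^8\lesssim2|N|\,w^6\sum_{e\in N}a_e^2.\tag{12}$$

Finally, $|z_e|^2\equiv w^2$ for $e\in E$, and $t_e^2\equiv wb_e\equiv w^2-\Delta_e/2$ for $e\in N$. Hence $\rho\lesssim(1+|E|+|N|)w^2=\beta w^2$. Multiplying $\beta w^2-\rho$ by the sum of squares $\sum_{j=0}^3\rho^j(\beta w^2)^{3-j}$ gives $\rho^4\lesssim\beta^4w^8$. Together with (12), this proves the lemma. ∎

Put $S:=1+\sum_q\|h_q\|_1$. From now on, $T$ is the least integer with
$$T\ge\max\big(n,\ 10S^2,\ 4\kappa|N|(4\nu+31)\big).$$
Then $T=n^{O(1)}$, so $P$ and $p$ have integer coefficients of absolute value $n^{O(1)}$.

LEMMA 8. *We have*
$$\rho^4\preceq\rho^2P+10\kappa H.\tag{13}$$
*Moreover, $P$ is positive definite as a form in the $n-1$ variables $(w,a,b,y)$.*

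*Proof.* Apply Lemma 1(i) to (10), and Lemma 1(ii) to the last sum in Lemma 7. This gives
$$\rho^4\preceq\kappa H+\tfrac14\rho^4+\tfrac14\rho^4+S^2\rho^2F.$$
Hence $5\rho^4\preceq10\kappa H+T\rho^2F$. Since $4\rho^2w^4\preceq4\rho^4$, relation (13) follows.

If $w=0$, then $P\ge\sum_e|z_e|^4+\sum_et_e^4$, which is positive away from the origin. It remains to show that the closed set $\{w=1,\ P\le0\}$ is empty. Otherwise $\Theta$ attains a minimum on it. By (9), the set is invariant under the local flow of $\xi$, so $H=\xi\Theta$ vanishes at the minimizer. Then (13) gives $P\ge\rho^2>0$ at that point, a contradiction. ∎

**3.3. The separations.** We now assume $n\ge800$.

THEOREM 9. *The quartic $p$ in (7) has a positive definite leading form, and $p^*=1$ is attained only at the origin. Moreover:*

*(i) For every $\lambda>0$, each $L\in\mathcal L_5(p_\lambda)$ satisfies $L(g)=g(0)$ for all $g\in\mathbb R[x]_9$. In particular $\mu^*_{5,\lambda}(p)=p^*$, and the moment matrix of order $4$ has rank one and yields the minimizer.*

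*(ii) For $2\le k\le n/400$ we have $p^*_{grad,k}=0$. The value remains $0$ if the Hessian constraint and a ball constraint with $R\ge R_p$ are added.*

*(iii) Every certificate (2) with $\gamma>0$ has $\deg\sigma_0\ge n/200-6$.*

*Proof.* The first assertions follow from (8) and Lemma 8.

(i) Evaluation at the origin belongs to $\mathcal L_5(p_\lambda)$. Let $L$ be any member of this set. Condition (3) applies to all vector fields of degree at most $5$. By (9) we have $\xi p_\lambda=\lambda H$, so $L(H)=0$.

Let $\mathcal E$ be the Euler field that gives weight $2$ to $x_0$ and weight $1$ to the other variables. By (8),
$$\mathcal Ep_\lambda=4P+8(x_0-2w^2)^2+8x_0^4+6\lambda(\Theta+x_0^6).$$
In particular $4\rho^2P\preceq\rho^2\mathcal Ep_\lambda$. The field $\rho^2\mathcal E$ has degree $5$, so $L(\rho^2P)\le0$. Applying $L$ to (13) now gives $L(\rho^4)=0$.

Since $u_i^8\preceq\rho^4$, Lemma 2 shows that $L(u_ig)=0$ for all $i$ and all $g\in\mathbb R[x]_8$. The equation $L(\mathcal Ep_\lambda)=0$ then reduces to
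$$L(8x_0^2+8x_0^4+12\lambda x_0^6)=0.$$
So $L(x_0^2)=0$, and Lemma 2 applies to $x_0$ as well. This proves (i).

(ii) Since $n\le4\nu$, Lemma 6 applies. Let $\phi(s)$ be the point with
$$x_0=w=1,\qquad a_e=s_e,\qquad b_e=0,\qquad y_e=T.$$
As $\phi$ is affine,

$$L_0(g):=\ell(g\circ\phi)\tag{14}$$

defines a positive functional of order $k$. Under $\phi$, the polynomials $c'_e$, $\operatorname{Im}d_v$, $x_0-w^2$ and $1-x_0^2$ become $0$, and $c_e$ becomes $s_e^2-1$. Modulo the relations $s_e^2=1$, the polynomial $\operatorname{Re}d_v$ becomes $s_{e_3}(s^{\delta(v)}-\chi_v)$. Thus $L_0$ is a pseudo-zero of order $k$ of the quadratics whose squares make up $p$, and Corollary 4 applies.

It remains to check the ball constraint. Modulo $s_e^2=1$, the polynomial $\|\phi(s)\|^2$ is a constant that is at most $nT^2$. So $L_0$ satisfies the ball constraint whenever $R\ge\sqrt n\,T$.

The leading form of $p$ is $TF+4w^4+x_0^4$. Evaluate it at the point with $w=1$, all $y_e=T$, and the other coordinates zero. The value is $T|E|+4\le nT$, and the point has norm at least $T$. Hence $\tilde p_S\le n/T^3$. The terms of $p$ of degrees $1$ to $3$ are $2x_0^2-8x_0w^2$. As $T\ge n$, we get $R_p\ge10T^3/n\ge\sqrt n\,T$.

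(iii) Apply Corollary 4 with $k=\lfloor n/400\rfloor$. ∎

The same construction separates the unperturbed gradient relaxation from the certificates (2).

COROLLARY 10. *Let $0<\lambda\le1/(4nT^6)$ and $f:=p_\lambda$. Then $f^*_{grad,5}=f^*=1$, whereas every certificate (2) for $f$ with $\gamma\ge1/2$ has $\deg\sigma_0\ge n/200-10$.*

*Proof.* The first claim follows from Theorem 9(i). Modulo $s_e^2=1$, the polynomial $\Theta\circ\phi$ is a constant $\Theta_0\le nT^6$. So Lemma 3 applies to $f-\gamma$ and the functional (14), with $d=6$, $k=\lfloor n/400\rfloor$ and $\theta=\gamma-\lambda\Theta_0>0$. ∎

THEOREM 11. *The positive definite quartic form $P$ satisfies $\mu^*_{5,\lambda}(P)=0$ for every $\lambda>0$. If $\sigma_0\ne0$ and $\sigma_0P$ are sums of squares, then $\deg\sigma_0\ge n/200-6$.*

*Proof.* Repeat the proof of Theorem 9(i) without the variable $x_0$, using $\mathcal EP_\lambda=4P+6\lambda\Theta$. This gives $L(\rho^4)=0$, and hence $L(P)=0$, for every $L\in\mathcal L_5(P_\lambda)$.

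For $k=\lfloor n/400\rfloor$, the functional (14) satisfies $L_0(Pg)=-4L_0(g)$ whenever $\deg g\le2k-4$. Now apply Lemma 3. ∎

A convex cone has a *semidefinite lift of size $D$* if it is a linear image of the intersection of the cone of $D\times D$ positive semidefinite matrices with a linear subspace. Each level of Parrilo's hierarchy for quartic forms defines a cone with a lift of polynomial size. The test of Lemma 5 is of a different kind, because the constraints in (4) depend on the form being tested.

We use the following theorem of Lee, Raghavendra and Steurer [16]. Let $g:\{\pm1\}^j\to\mathbb R_{\ge0}$ be a function that is not a sum of squares of functions of degree at most $k$. For large $K$, consider the matrix with entries $g(s_I)$, indexed by the $j$-subsets $I\subseteq\{1,\dots,K\}$ and the points $s\in\{\pm1\}^K$. If $g(s_I)=\operatorname{tr}(X_IY_s)$ with positive semidefinite $D\times D$ matrices $X_I$ and $Y_s$, then $D\ge c_g(K/\log K)^{k/2}$, where $c_g>0$ depends only on $g$.

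COROLLARY 12. *For each $d$, let $\mathcal C_d$ be a convex cone of nonnegative quartic forms in $d$ variables that contains every quartic form $f$ with $\mu^*_{5,1}(f)=0$. Then the cones $\mathcal C_d$ do not have semidefinite lifts of size $d^{O(1)}$.*

*Proof.* Fix $k\ge2$ and a graph with $n\ge400k$. The function $g:=P\circ\phi$ is nonnegative on $\{\pm1\}^E$. Since $\ell(g)=-4$, it is not a sum of squares of functions of degree at most $k$.

Keep the variables $w,b,y$, and replace $(a_e)_{e\in E}$ by a longer list $a_1,\dots,a_K$, so that there are $d$ variables in total. For each $|E|$-subset $I$, let $P_I$ be the copy of $P$ that uses $a_I$ in place of $(a_e)$. A feasible functional in (4) for $P_I$ restricts to one for $P$. So $P_I\in\mathcal C_d$ by Theorem 11. At the point $w=1$, $b=0$, $y_e=T$, $a=s$, the value of $P_I$ is $g(s_I)$.

Suppose that $\mathcal C_d$ has a lift of size $D$. After passing to a face, we may assume that the subspace contains a positive definite matrix. By conic duality, evaluation at the point indexed by $s$ is then represented on that subspace by a positive semidefinite matrix $Y_s$ (compare [6]). Choosing a preimage $X_I$ of each $P_I$ gives $g(s_I)=\operatorname{tr}(X_IY_s)$. Hence $D\ge c_g(K/\log K)^{k/2}$. Here $d-K$ depends only on the graph, and $k$ was arbitrary. ∎

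## 4. APPLICATION TO LOW RANK APPROXIMATION

The polynomials of Section 3 were built for the purpose. We now show that a separation also occurs in a classical problem.

Let $M$ be a real $n_1\times n_2$ matrix of rank greater than $r$, with singular values $s_1\ge s_2\ge\cdots$. The variables $x$ are the entries of $A\in\mathbb R^{n_1\times r}$ and $B\in\mathbb R^{n_2\times r}$, and matrix norms are Frobenius norms. By the Eckart–Young theorem,

$$p(A,B):=\|M-AB^T\|^2\qquad\text{has minimum}\qquad p^*=\sum_{i>r}s_i^2>0.\tag{15}$$

**4.1. Pseudo-factorizations.** Let $q_\alpha$, for $\alpha=(i,j)$, be the entries of $AB^T$, and let $I$ be the ideal they generate. Its variety is a variety of complexes [2]. We need only the following facts in low degree.

LEMMA 13. *Let $d\le r$.*

*(i) A form of degree $d$ that vanishes at all real common zeros of the $q_\alpha$ belongs to $I$.*

*(ii) If $\sum_\alpha g_\alpha q_\alpha=0$ with forms $g_\alpha$ of degree $d-2$, then $g_\alpha=\sum_\beta h_{\alpha\beta}q_\beta$ for a skew-symmetric matrix $(h_{\alpha\beta})$ of forms of degree $d-4$.*

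*Proof.* Grade the polynomial ring by the degree in each row of $A$ and in each row of $B$. The $q_\alpha$ are homogeneous for this grading, and their real zero set is invariant under scaling rows. It therefore suffices to treat one multidegree at a time. A multidegree of total degree $d$ involves at most $d$ rows, and only those $q_\alpha$ that are formed from these rows. Discarding the other rows, we may assume $n_1+n_2\le r$. We may also assume $n_1,n_2\ge1$, since otherwise there is nothing to prove.

In the complex variety $AB^T=0$, the stratum where $A$ has rank $j$ has codimension
$$(n_1-j)(r-j)+n_2j=n_1n_2+(n_1-j)(r-j-n_2)$$
in the ambient space. This exceeds $n_1n_2$ for $j<n_1$. Every component has codimension at most $n_1n_2$, so the variety is the closure of the stratum $j=n_1$. Thus the $n_1n_2$ forms $q_\alpha$ are a regular sequence, which gives (ii).

On the stratum $j=n_1$, the Jacobian of the $q_\alpha$ has full rank. A generically reduced complete intersection is reduced [3, Chapter 18], so $I$ is radical. This stratum is also smooth and irreducible and has real points, so its real points are Zariski dense. This gives (i). ∎

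The proof of the next lemma puts a large weight on real points at infinity. The idea is related to stability arguments for the noncompact moment problem [22].

LEMMA 14. *If $2k\le r$, the quadratics $q_\alpha-M_\alpha$ have a pseudo-zero of order $k$.*

*Proof.* Let $J_d$ be the span of the products $g\,(q_\alpha-M_\alpha)$ with $\deg g\le d-2$. We first show that

$$J_d\cap\mathbb R[x]_{d-1}=J_{d-1}\qquad(1\le d\le r).\tag{16}$$

Let $f=\sum_\alpha g_\alpha(q_\alpha-M_\alpha)\in J_d$ have degree less than $d$. The parts of degree $d-2$ of the $g_\alpha$ satisfy the hypothesis of Lemma 13(ii). Take the resulting matrix $(h_{\alpha\beta})$, and subtract $\sum_\beta h_{\alpha\beta}(q_\beta-M_\beta)$ from each $g_\alpha$. By skew-symmetry this does not change $f$, and it lowers the degrees of the multipliers to at most $d-3$. This proves (16).

By induction on $k$, we construct a functional $L$ on $\mathbb R[x]_{2k}$ with
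$$L(1)=1,\qquad L(J_{2k})=0,\qquad L(h^2)>0\ \text{ for }h\in\mathbb R[x]_k\setminus J_k.$$
Such a functional is a pseudo-zero. The case $k=0$ is clear.

Let $L$ be given for $k-1$. By (16), it extends to a functional $L'$ on $\mathbb R[x]_{2k}$ that vanishes on $J_{2k}$. By Lemma 13(i), there is a finite set $\Gamma$ of real common zeros of the $q_\alpha$ such that every form of degree $k$ vanishing on $\Gamma$ lies in $I$. Put
$$L''(f):=\sum_{z\in\Gamma}f_{2k}(z),$$
where $f_{2k}$ is the homogeneous part of $f$ of degree $2k$. Then $L''$ vanishes on $J_{2k}$ and on $\mathbb R[x]_{2k-1}$.

Both $L'(h^2)$ and $L''(h^2)$ define quadratic forms on $\mathbb R[x]_k/J_k$, and the second is positive semidefinite. Suppose that $h\notin J_k$ and $L''(h^2)=0$. Then $h_k\in I$, so $h$ is congruent modulo $J_k$ to some $h'\in\mathbb R[x]_{k-1}\setminus J_{k-1}$. Hence $L'(h^2)=L(h'^2)>0$.

Thus the first form is positive definite on the kernel of the second. For large $c$, the functional $L'+cL''$ has the required properties. ∎

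**4.2. The separation.** The perturbation will yield the balancing equation $A^TA=B^TB$. Using this equation to pass to a symmetric problem is standard in nonconvex matrix factorization (see [5]). We need an explicit sum of squares identity for that symmetric problem.

THEOREM 15. *Let $p$ be as in (15), with $\operatorname{rank}M>r$.*

*(i) For every $\lambda>0$,*
$$p^*\le\inf\{L(p)\mid L\in\mathcal L_3(p+\lambda\|x\|^2)\}\le p^*+2\lambda\sum_{i\le r}s_i .$$

*(ii) For $2\le k\le r/2$ we have $p^*_{grad,k}=0$, also with the Hessian constraint. Every certificate (2) with $\gamma>0$ has $\deg\sigma_0\ge r-5$.*

*Proof.* Part (ii) follows from Lemma 14 and Corollary 4.

For (i), put $f:=p+\lambda\|x\|^2$. The singular value decomposition gives a minimizer of $p$ with $\|x\|^2=2\sum_{i\le r}s_i$. Evaluation at a minimizer of $f$ is feasible and has value at most $\min f$. This proves the upper bound.

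Let $L\in\mathcal L_3(f)$ and put $D:=A^TA-B^TB$. Both $A^T\nabla_Ap$ and $(\nabla_Bp)^TB$ equal $2A^T(AB^T-M)B$. Hence
$$A^T\nabla_Af-(\nabla_Bf)^TB=2\lambda D .$$
Taking the inner product with $D$ expresses $2\lambda\|D\|^2$ through the partial derivatives of $f$, with multipliers of degree $3$. Therefore $L(\|D\|^2)=0$. It remains to show that
$$\Phi:=p-p^*+\tfrac14\|D\|^2$$
is a sum of squares.

Put $W:=\frac1{\sqrt2}\binom AB$ and $\tilde M:=\begin{pmatrix}0&M\\M^T&0\end{pmatrix}$. Then
$$\Phi=\sum_{i\le r}s_i^2-2\operatorname{tr}(W^T\tilde MW)+\|W^TW\|^2 .$$
Let $\Lambda:=\operatorname{diag}(s_1,\dots,s_r)$ and $\tau:=s_r>0$. After an orthogonal change of basis, $\tilde M=\operatorname{diag}(\Lambda,\Lambda')$, where all eigenvalues of $\Lambda'$ are at most $\tau$. In this basis write $W=\binom UV$, with $U$ square of size $r$. Put
$$Z:=UU^T-\Lambda,\qquad Y:=\tau\,(U^T\Lambda^{-1}U-\mathrm{Id}).$$
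Then
$$\Phi=\|Z\|^2+2\|UV^T\|^2+\|V^TV\|^2-2\operatorname{tr}(V^T\Lambda'V).$$
For a square matrix $X$ we have $\|X^TX-\mathrm{Id}\|=\|XX^T-\mathrm{Id}\|$. With $X=\Lambda^{-1/2}U$, this gives $\|Y\|^2=\sum_{i,j}\frac{\tau^2}{s_is_j}Z_{ij}^2$. Expanding $\|Y+V^TV\|^2$, we obtain
$$\begin{aligned}\Phi={}&\|Y+V^TV\|^2+\sum_{i,j\le r}\Big(1-\frac{\tau^2}{s_is_j}\Big)Z_{ij}^2\\&+2\big\|(\mathrm{Id}-\tau\Lambda^{-1})^{1/2}UV^T\big\|^2+2\big\|(\tau\,\mathrm{Id}-\Lambda')^{1/2}V\big\|^2 .\end{aligned}$$
Since $s_i\ge\tau$ for $i\le r$, this is a sum of squares of polynomials of degree at most $2$. Hence $L(p)\ge p^*$. ∎

## 5. CONCLUSIONS

We have compared certificates with denominators, gradient relaxations, and the perturbed gradient relaxations of [11]. For suitable coercive polynomials, each step in this list reduces a linear degree or order to order $5$. So the perturbation does more than regularize the problem. It adds equations that break continuous symmetries, and their effect does not fade as $\lambda\to0$. For forms, the method of [11] can also prove nonnegativity, and for quartic forms its relaxation of order $5$ cannot be matched by any cone with a semidefinite lift of polynomial size.

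These results concern particular families, and they do not say that a fixed order suffices for all polynomials. In Theorem 9 the gap between $0$ and $1$ is only inverse polynomial relative to the coefficients, and small balls chosen with knowledge of the minimizer are not covered. Theorem 15 uses the Euclidean perturbation, and we do not know whether its first part holds at some fixed order for $\sum_ix_i^6$. We also leave open whether the order $5$ in Theorem 11 can be lowered to $m+2=4$, an order that often sufficed in the experiments of [11].
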